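# A Three-Quarters Law for Misleading Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work constructed Boolean classifiers, with arbitrarily many features, for which Shapley values favor an irrelevant feature, i.e. one that occurs in no abductive explanation. Those results guarantee one misleading instance per classifier, and they leave open how such classifiers are distributed. This paper counts the classifiers on $n$ features that are misleading on a fixed fraction $\alpha$ of all instances, for exact Shapley values under the uniform distribution, as $n\to\infty$.

For the most severe issue, where an irrelevant feature has the strictly largest absolute Shapley value, the count has a threshold at $\alpha=3/4$. It is $2^{(1-o(1))2^n}$ below the threshold and $2^{(1-\Omega(1))2^n}$ above it, and the coefficient of $2^n$ tends to $1/2$ as $\alpha\to1$. For almost every classifier, changing an arbitrarily small fraction of the labels can raise the frequency of this issue from nearly zero to nearly $3/4$, and essentially no further. There is no such barrier when an irrelevant feature only has to outrank some relevant one: every classifier with enough features is arbitrarily close to one where this happens on nearly all instances.

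## 1 Introduction

Shapley values [15] underlie the most popular methods of feature attribution in machine learning [12]. Logic-based explainability offers a different account of a prediction, through the irreducible sets of features that suffice for it [7]. A feature that belongs to none of these sets is called *irrelevant*.

Huang and Marques-Silva [4, 5] showed that the two accounts conflict. Three of the issues listed in [5] concern importance given to an irrelevant feature. Its Shapley value can be non-zero (I1), larger in absolute value than that of a relevant feature (I2), or the largest of all (I5). They asked how frequent these issues are when the number $n$ of features is large. Among the $2^{2^n}$ Boolean functions, they gave lower bounds of about $2^{2^{n-1}}$ functions for I1 and about $2^{2^{n-2}}$ for I2, and a single construction for I5. They closed by asking for the distribution of the functions that exhibit the issues.

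These bounds count a function as soon as one of its $2^n$ instances is affected. A user of Shapley values needs to know the *fraction* of instances affected. This paper therefore studies the number of functions that exhibit an issue on at least a fraction $\alpha$ of their instances. Writing that number as $2^{e\cdot2^n}$, the asymptotic results on the exponent $e$ are as follows.

| Issue | Lower bound on $e$ in [5] (one instance) | This paper (a fraction $\alpha<1$ of the instances) |
|---|---|---|
| I1 | $1/2$ | $e\to1$ |
| I2 | $1/4$ | $e\to1$ |
| I5 | $0$ | $e\to1$ if $\alpha<3/4$; $e$ is bounded away from $1$ if $\alpha>3/4$; $e$ approaches $1/2$ as $\alpha\to1$ |

A random function has almost no instances with an irrelevant feature, and the obvious way of creating them, by ignoring a feature, gives up half of the truth table. One might therefore expect $e<1$ for every $\alpha>0$. We show instead that irrelevant features can be planted at nearly all instances of *any* classifier by changing few labels. What limits I5 is a maximum principle obeyed by Shapley values, and the limit is exactly three quarters.

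As in [5], features and classes are Boolean and the input distribution is uniform. All results are asymptotic in $n$.

**Organization.** Section 2 fixes notation and reviews related work. Section 3 defines the frequency of an issue and proves the maximum principle. Section 4 states the main results and the idea of each proof. Section 5 concludes, and Appendix A contains the detailed proofs.

## 2 Preliminaries

**Boolean functions.** Let $\mathbb B=\{0,1\}$, $\mathcal F=\{1,\dots,n\}$ and $N=2^n$. A classifier is a function $\kappa:\mathbb B^n\to\mathbb B$. We identify the instance $(v,\kappa(v))$ with the point $v$, and call $\kappa(v)$ its *label*.

For $Y\subseteq\mathcal F$, the point $v^Y$ is $v$ with the features in $Y$ flipped. The points $v^i$ are the *neighbors* of $v$. A point is *even* or *odd* according to its Hamming weight.

Two classifiers are *$\varepsilon$-close* if they differ on at most $\varepsilon N$ points. *Almost every* classifier means a fraction $1-o(1)$ of all $2^N$.

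For $G:\mathbb B^n\to\mathbb R$, let
$$\partial_iG(v)=G(v^i)-G(v),\qquad PG(v)=\frac1n\sum_iG(v^i).$$
The operator $P$ is symmetric, preserves sums, and commutes with $\partial_i$. We write $G=\sum_S\hat G(S)\chi_S$, where $\chi_S(v)=(-1)^{\sum_{i\in S}v_i}$. Then $P\chi_S=(1-2|S|/n)\chi_S$.

**Shapley values for explainability.** Let $\phi(S)$ be the average of $G$ over the points that agree with $v$ on $S$. The Shapley value of feature $i$ is
$$\mathsf{Sv}(i;G,v)=\sum_{S\subseteq\mathcal F\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(\phi(S\cup\{i\})-\phi(S)\bigr).$$
We have $\phi(S)=\sum_{S'\subseteq S}\hat G(S')\chi_{S'}(v)$, and the Shapley value divides each term equally among the features of $S'$. This gives the known formula [2; 1, Theorem 6]
$$\mathsf{Sv}(i;G,v)=\sum_{S\ni i}\frac{\hat G(S)\chi_S(v)}{|S|}.\tag{1}$$

**Logic-based explanations and feature (ir)relevancy.** An *abductive explanation* (AXp) at $v$ is a minimal set of features whose values in $v$ force the label $\kappa(v)$. A *contrastive explanation* (CXp) is a minimal set $Y$ with $\kappa(v^Y)\ne\kappa(v)$. A feature is *relevant* if it lies in some AXp, or equivalently in some CXp [6]. Otherwise it is *irrelevant*.

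If $i$ is irrelevant at $v$ and $c=\kappa(v)$, then neither $\{i\}$ nor any $\{i,j\}$ is a CXp. Hence
$$\kappa(v^i)=c,\qquad\bigl(\kappa(v^j),\kappa(v^{\{i,j\}})\bigr)\ne(c,1-c)\quad\text{for all }j\ne i.\tag{2}$$

**Standard tools.** Let $H$ be the binary entropy function. We use three facts.

- For $\varepsilon\le1/2$, we have $\sum_{j\le\varepsilon N}\binom Nj\le2^{H(\varepsilon)N}$.
- (Hoeffding.) A sum of independent variables with ranges of lengths $a_j$ exceeds its mean by at least $x$ with probability at most $\exp(-2x^2/\sum_ja_j^2)$.
- (Sauer–Shelah [14].) The halfspaces $\{x:\langle a,x\rangle>0\}$ of $\mathbb R^k$ induce at most $\sum_{j\le k}\binom Nj$ labelings of $N$ given points.

**Related work.** The issues were first found by enumerating small functions [4]. They were then extended to arbitrarily many features [5] and to regression models [11].

Arenas, Rodriguez-Reveco and Schild [1] bound the Shapley value of an irrelevant feature in trees and tree ensembles. They also prove that no linear index vanishes exactly on the irrelevant features. In their experiments, I2 affects 82% of the instances for trained trees of depth 8. To our knowledge, no earlier work counts classifiers by the frequency of an issue.

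Several of our tools have precedents:

- Shapley values were described through a potential by Hart and Mas-Colell [3], and through the hypercube Laplacian by Stern and Tettenhorst [17].
- Steering attributions by altering a model on rarely seen inputs is an idea of Slack et al. [16].
- Making a feature irrelevant by surrounding an instance with the opposite label comes from [5, Proposition 6]. We combine it with the syndrome maps of Hamming codes.
- Our upper bounds follow the container method [9, 13] in describing a function by a small sample, and they condition on one parity class as in Kahn [8].

For background on Fourier analysis on the hypercube, see [10].

## 3 Relating the Frequency of Issues with a Potential

**Issues and their frequency.** Following [5], an instance exhibits:

- **I1** if some irrelevant $i$ has $\mathsf{Sv}(i)\ne0$;
- **I2** if some irrelevant $i$ and some relevant $j$ have $|\mathsf{Sv}(i)|>|\mathsf{Sv}(j)|$;
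- **I5** if some irrelevant $i$ has $|\mathsf{Sv}(i)|>|\mathsf{Sv}(j)|$ for all $j\ne i$. We call $i$ the *top feature*.

I5 implies I2, which implies I1. For an issue X, let $\mathsf{fr}_{\mathrm X}(\kappa)$ be the fraction of instances that exhibit X, and let
$$e_{\mathrm X}(n,\alpha)=2^{-n}\log_2\bigl|\{\kappa:\mathbb B^n\to\mathbb B\mid\mathsf{fr}_{\mathrm X}(\kappa)\ge\alpha\}\bigr|.$$

**Example 1.** Let $\kappa=x_n\wedge(x_1\oplus\dots\oplus x_{n-1})$ with $n\ge4$ (compare [1, Example 1]). On a quarter of the instances, $x_n=1$ and the parity is $0$. There feature $n$ is irrelevant, and (1) gives
$$\mathsf{Sv}(n)=\frac14-\frac1{4n},\qquad\mathsf{Sv}(j)=-\frac1{4(n-1)}-\frac1{4n}\quad(j<n).$$
Thus $\mathsf{fr}_{\mathrm{I5}}(\kappa)\ge1/4$.

**Example 2.** For a uniformly random $\kappa$, condition (2) holds with probability $\frac12(3/4)^{n-1}$. So the expected frequency of each of the three issues is at most $\frac n2(3/4)^{n-1}$.

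**The potential.** For $G:\mathbb B^n\to\mathbb R$, define
$$U_G=\sum_{S\ne\emptyset}\frac n{2|S|}\hat G(S)\chi_S.$$
Then $U_G-PU_G=G-\mathbb EG$. By (1), $\partial_iU_G(v)=-n\,\mathsf{Sv}(i;G,v)$.

For a classifier $\kappa$, write $U=U_\kappa$ and $h_i=\partial_iU$. Applying $\partial_i$ to the equation for $U$ gives
$$h_i=\partial_i\kappa+Ph_i.\tag{3}$$
Let $M^+=\max_ih_i$, $M^-=\max_i(-h_i)$ and $M=\max(M^+,M^-)$.

Suppose $v$ exhibits I5 with top feature $i$. Then $\kappa(v^i)=\kappa(v)$, and one of two cases holds:

- $v$ is *upward*: $M^+(v)>M^-(v)$, and $v^i$ is the unique neighbor of largest potential;
- $v$ is *downward*: $M^-(v)>M^+(v)$, and $v^i$ is the unique neighbor of smallest potential.

**A maximum principle.** Call $v$ *$\tau$-inverted* if, among its neighbors, one with label $0$ is within $\tau$ of the largest potential, and one with label $1$ is within $\tau$ of the smallest.

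**Proposition 1.** For every classifier and every $\tau\ge0$, at most $(1/2+\tau)N$ points are $\tau$-inverted.

*Proof.* At an inverted point $v$, let $v^{i(v)}$ and $v^{j(v)}$ be the neighbors with labels $0$ and $1$ from the definition. At any other point, let them be neighbors of largest and smallest potential, respectively.

Since $Ph_i\le PM^+$ for every $i$, equation (3) gives
$$\partial_{i(v)}\kappa(v)\ge M^+(v)-\tau-PM^+(v).$$
In the same way, $-\partial_{j(v)}\kappa(v)\ge M^-(v)-\tau-PM^-(v)$. Adding these and summing over $v$ gives
$$\sum_v\bigl(\kappa(v^{i(v)})-\kappa(v^{j(v)})\bigr)\ge-2\tau N.$$
An inverted point contributes $-1$, and any other point contributes at most $1$. ∎

## 4 Counting the Classifiers with Misleading Shapley Values

**Theorem 1.** Let $\alpha\in(0,1)$ be fixed and let $n\to\infty$.

1. Both $e_{\mathrm{I1}}(n,\alpha)$ and $e_{\mathrm{I2}}(n,\alpha)$ tend to $1$.
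2. If $\alpha<3/4$, then $e_{\mathrm{I5}}(n,\alpha)\to1$. If $\alpha>3/4$, then $\limsup e_{\mathrm{I5}}(n,\alpha)<1$.
3. We have $\liminf e_{\mathrm{I5}}(n,\alpha)\ge1/2$. If $\alpha=1-\eta$ with $\eta\le10^{-4}$, then $\limsup e_{\mathrm{I5}}(n,\alpha)\le1/2+H(27\sqrt\eta)$.

The theorem follows from four propositions, which are proved in Appendix A.

**Proposition 2.** For every $\varepsilon>0$ and all sufficiently large $n$, every classifier is $\varepsilon$-close to a classifier $g$ with $\mathsf{fr}_{\mathrm{I2}}(g)\ge1-\varepsilon$.

*Proof idea.* Fix the label to $c$ on a Hamming code in one block of features. The code is sparse, yet every point outside it has a feature $p$ leading into it. At a point with label $c$, feature $p$ is irrelevant provided that every other flip in the block changes the label.

Arranging this with a single block would require changing a constant fraction of the labels. We use many blocks and let a second code, on the block parities, select one of them. Then all the required changes fall on a sparse set. A thin buffer region, which lies out of reach of the CXp's, is used to keep $\mathsf{Sv}(p)$ away from zero. ∎

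**Proposition 3.** For every $\varepsilon>0$, almost every classifier is $\varepsilon$-close to a classifier $g$ with $\mathsf{fr}_{\mathrm{I5}}(g)\ge3/4-\varepsilon$.

*Proof idea.* The previous construction gives most points two special features, one irrelevant for each label. The difficulty is that the label is random, and it moves the Shapley values by only about $1/n$.

We make the two features outrank all others, with opposite signs, and balance them to within $o(1/n)$ so that the label breaks the tie. At inverted points the tie is broken in favor of the irrelevant feature. We make nearly half of the points inverted, which is the most that Proposition 1 allows. At the other points we let a fixed one of the two features win, and it is irrelevant half of the time. The total is $\frac12+\frac14$. ∎

**Proposition 4.** For every $\gamma>0$ there is $\nu>0$ such that, for all sufficiently large $n$, at most $2^{(1-\nu)N}$ classifiers have $\mathsf{fr}_{\mathrm{I5}}\ge3/4+\gamma$.

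*Proof idea.* We discard a fraction $2^{-\Omega(N)}$ of the classifiers and give each remaining one a short certificate. At nearly every I5 instance that is not approximately inverted, the certificate and the labels of the neighbors determine the label.

By Proposition 1, a frequency above $3/4$ makes these predictions correct noticeably more often than chance. This has probability $2^{-\Omega(N)}$, even after a union bound over the certificates. ∎

**Proposition 5.** For every fixed $0<\eta\le10^{-4}$, the number of classifiers with $\mathsf{fr}_{\mathrm{I5}}\ge1-\eta$ lies between $2^{(1/2-o(1))N}$ and $2^{(1/2+H(27\sqrt\eta)+o(1))N}$.

*Proof idea.* For the lower bound, one feature is used only inside the buffer. For the upper bound, if nearly all instances exhibit I5, then (3) forces $PM$ to be close to $M$. This allows nearly all labels of even points to be recovered from those of odd points and $o(N)$ further bits. ∎

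*Proof of Theorem 1.* At most $2^{H(\varepsilon)N}$ classifiers are $\varepsilon$-close to a given one. So Propositions 2 and 3 each provide at least $(1-o(1))2^{(1-H(\varepsilon))N}$ distinct classifiers $g$. Letting $\varepsilon\to0$ proves item 1 and the first half of item 2. The rest follows from Propositions 4 and 5, because $e_{\mathrm{I5}}$ is non-increasing in $\alpha$. ∎

**Corollary 1.** For every $\gamma>0$ and every sufficiently small fixed $\varepsilon>0$, almost every classifier $\kappa$ satisfies
$$\Bigl|\max\{\mathsf{fr}_{\mathrm{I5}}(g)\mid g\text{ is }\varepsilon\text{-close to }\kappa\}-\tfrac34\Bigr|\le\gamma.$$

*Proof.* Take $\varepsilon\le\min(\gamma,1/2)$ with $H(\varepsilon)<\nu$. The lower bound is Proposition 3. By Proposition 4, at most $2^{(1-\nu+H(\varepsilon))N}=o(2^N)$ classifiers violate the upper bound. ∎

## 5 Conclusions

This paper determines the frequencies at which issues I1, I2 and I5 affect $2^{(1-o(1))2^n}$ Boolean classifiers, apart from the endpoints. The threshold is $1$ for I1 and I2, and $3/4$ for I5.

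One consequence is that accuracy cannot exclude misleading rankings. For any target function with enough features, some classifier of accuracy $1-\varepsilon$ under the uniform distribution exhibits I2 on a fraction $1-\varepsilon$ of the instances. In the other direction, a frequency of I5 above $3/4+\gamma$ requires a truth table that can be compressed by a constant factor. This gives no protection to succinct models, whose truth tables are compressible anyway.

The constructions need very large $n$. We have not determined the exact exponent of I5 for $3/4\le\alpha<1$. We have also not treated issues I3 and I4 of [5], which concern Shapley values equal to zero.

## A Detailed Proofs

Throughout, $n$ is sufficiently large in terms of all fixed parameters, and $\delta=n^{-1/8}$.

### A.1 Approximating the potential

Let $RG=U_G-G$. A point is *accurate* for two functions if they differ by at most $\delta$ at that point and at all its neighbors. We write $F\approx F'$ if all but $N/n$ points are accurate.

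A *rounding* of $G:\mathbb B^n\to[0,1]$ is a random classifier whose labels are independent, with means given by $G$.

**Lemma 1.** Let $Q$ be $R$ or $P^2$.

1. If $g$ is a rounding of $G$, then $Qg\approx QG$ with probability $1-o(1)$, uniformly in $G$.
2. There is a family of $2^{o(N)}$ functions, called *sketches*, such that every classifier $\kappa$ has a sketch $B\approx Q\kappa$.

*Proof.* Both operators are convolutions: $QG(v)=\sum_wr(v\oplus w)G(w)$. By Parseval's identity, $\sum_wr(w)^2$ is the mean, over a uniformly random $S$, of the squared eigenvalue on $\chi_S$. Recall that $\mathbb E(n-2|S|)^2=n$.

For $P^2$, this mean is at most $\mathbb E(1-2|S|/n)^2=1/n$.

For $R$, the eigenvalue is $(n-2|S|)/(2|S|)$, or $-1$ when $S=\emptyset$. The sets with $|S|\ge n/4$ contribute at most $4/n$, and the others at most $n^2e^{-n/8}$.

So in both cases $\sum_wr(w)^2\le5/n$.

For item 1, Hoeffding's inequality gives
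$$\Pr\bigl[|Qg(v)-QG(v)|>\delta\bigr]\le2\exp(-2\delta^2n/5).$$
A union bound over each point and its neighbors, followed by Markov's inequality, proves the claim.

For item 2, let $Z$ contain each point of $\kappa^{-1}(1)$ independently with probability $p=n^{-1/4}$, and put $B=Q\mathbf 1_Z/p$. Then
$$\Pr\bigl[|B(v)-Q\kappa(v)|>\delta\bigr]\le2\exp(-2\delta^2p^2n/5)=2\exp(-2n^{1/4}/5).$$
As before, $B\approx Q\kappa$ with probability $1-o(1)$. Also $|Z|\le2pN$ with probability at least $1/2$. There are only $2^{o(N)}$ sets of size at most $2pN$. ∎

Since $U_g=g+Rg$, item 1 shows that, at an accurate point and at its neighbors,
$$|U_g-U_G-(g-G)|\le\delta.\tag{4}$$
In particular, the Shapley values of $g$ and $G$ at an accurate point differ by $O(1/n)$.

### A.2 Planting irrelevant features

**Slow and fast features.** Fix an integer $k$ and an even $d\ge14$. Call $k$ of the features *slow* and the others *fast*. Among the fast features, choose $d$ disjoint groups of size $m=\lfloor(n-k)/d\rfloor$. Let $z\in\mathbb B^d$ list the parities of the groups, and let $t=|z|-d/2$. A single flip changes $t$ by at most $1$.

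The region $|t|\le4$ is the *buffer*. The regions $t\ge7$ and $t\le-7$ are the two *phases*. Put $\lambda(z)=1$ on the first phase, $\lambda(z)=-1$ on the second, and $\lambda(z)=0$ elsewhere. The phases have equal size, and the fraction of points outside them tends to $0$ as $d\to\infty$.

Let $G_0(z)$ be $0$ if $|t|=6$, be $1$ if $|t|=5$, and be $1/2$ otherwise.

For a function $F$ of the slow features and a function $\theta$ on $\mathbb B^d$, put
$$F^\flat=\sum_{S\ne\emptyset}\frac{\hat F(S)}{2|S|}\chi_S,\qquad\theta^\sharp=\sum_{J\ne\emptyset}\frac{d\,\hat\theta(J)}{2|J|}\chi_J.$$

**Lemma 2.** If $F$ and $\theta$ do not depend on $n$, then, uniformly on $\mathbb B^n$,
$$U_{F\theta}=n(\mathbb E\theta)F^\flat+F\theta^\sharp+O(1/n).$$

*Proof.* The product $\chi_S\cdot\chi_J(z)$ is a character of degree $|S|+m|J|$. The terms with $J=\emptyset$ give $n(\mathbb E\theta)F^\flat$. For $J\ne\emptyset$,
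$$\frac n{2(|S|+m|J|)}=\frac d{2|J|}+O(1/n),$$
and the number of terms is bounded. ∎

Let $\Delta F=-\sum_{i\text{ slow}}\partial_iF$, so that $(\Delta F)^\flat=F-\mathbb EF$. Let $\theta_0=\mathbf 1[t=0]/\Pr[t=0]$. Lemma 2 gives
$$U_{\theta_0\Delta F}=n(F-\mathbb EF)+O(1).\tag{5}$$

**A two-level code.** Fix $a\ge1$. Consider features indexed by the pairs $(\beta,\omega)$, where $0\ne\beta\in\mathbb F_2^a$ and $\omega\in\mathbb F_2^{2a}$. The features with the same $\beta$ form a *block*. For an assignment $x$ to these features, put
$$\pi(x)=\sum_{\beta,\omega}x_{\beta,\omega}\,\beta,\qquad\sigma_\beta(x)=\sum_\omega x_{\beta,\omega}\,\omega.$$
Flipping $(\beta,\omega)$ adds $\beta$ to $\pi$ and $\omega$ to $\sigma_\beta$. Partition the assignments into
$$C=\{x\mid\sigma_\beta(x)=0\text{ for some }\beta\},\qquad K=\{x\notin C\mid\pi(x)=0\},\qquad T=\{x\notin C\mid\pi(x)\ne0\}.$$
Also let $A=\{x\in C\mid\pi(x)=0\}$. The maps $\pi$ and $\sigma_\beta$ are linear and onto, so $T$ has density at least $1-2^{1-a}$.

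The *pointer* of $x\in T$ is the feature $p=(\beta,\sigma_\beta(x))$ with $\beta=\pi(x)$. It has three properties.

- **(C1)** $x^p\in A$, and no other neighbor of $x$ is in $A$.
- **(C2)** $x^j\in K$ for every other feature $j$ of the block of $p$.
- **(C3)** $x^Y\in C$ whenever $Y$ meets the block of $p$ exactly in $\{p\}$.

Indeed, a flip makes $\pi$ zero exactly when it lies in block $\beta$. Among those flips, only $p$ makes $\sigma_\beta$ zero, and none changes any other $\sigma_{\beta'}$. Flips outside the block leave $\sigma_\beta$ unchanged.

**Framed classifiers.** Let the slow features consist of two copies $x,x'$ of this structure. Define
$$\zeta=\operatorname{sign}\bigl(\mathbf 1_C(x)-\mathbf 1_K(x)-\mathbf 1_C(x')+\mathbf 1_K(x')\bigr)\in\{-1,0,1\}.$$
A classifier $g$ is *framed* if:

- $g=G_0$ wherever $|t|\in\{5,6\}$;
- $g=(1+\lambda\zeta)/2$ wherever $\lambda\zeta\ne0$.

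A point is *ordinary* if $x,x'\in T$ and $|t|\ge7$. Framing does not constrain the labels of ordinary points. Given $\varepsilon>0$, we fix $a$ and $d$ so large that all but $\varepsilon N$ points are ordinary. At an ordinary point, $p$ and $p'$ denote the pointers of $x$ and $x'$.

**Lemma 3.** Let $g$ be framed, let $v$ be ordinary, and put $\ell=(1+\lambda)/2$, with $\lambda$ evaluated at $v$. If $g(v)=\ell$, then $p$ is irrelevant at $v$. Otherwise $p'$ is irrelevant at $v$. In both cases at least $m$ features are relevant.

*Proof.* Suppose that $g(v)=\ell$ and that some CXp $Y$ contains $p$. Then $g(v^Y)=1-\ell$, and no proper subset of $Y$ changes the label.

Suppose $Y$ contains another feature $j$ of the block of $p$. By (C2), $\zeta=-1$ at $v^j$, so $\{j\}$ changes the label, which is impossible. Hence, by (C3), the first copy of $v^Y$ lies in $C$.

Suppose the second copy of $v^Y$ also lies in $C$. Flipping only the part of $Y$ in that copy gives $\zeta=-1$ and changes the label, which is again impossible. Hence $\zeta=1$ at $v^Y$. Since $g(v^Y)\ne\ell$, the point $v^Y$ lies outside the phase of $v$.

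If $|t|\in\{5,6\}$ at $v^Y$, then $g(v^{Y\setminus\{p\}})=g(v^Y)$, contradicting minimality. Otherwise, start at $v$ and flip the fast features of $Y$ one at a time. This walk visits both $|t|=6$ and $|t|=5$, so it meets both labels. This also contradicts minimality.

The case $g(v)=1-\ell$ follows by exchanging the two copies, which negates $\zeta$.

Finally, take a set with one feature from each group. Its subsets reach every $z$, and so reach both labels. It therefore contains a CXp. There are $m$ disjoint such sets. ∎

### A.3 Proof of Proposition 2

It suffices to obtain frequency $1-6\varepsilon$ at distance $\varepsilon$.

Given $\kappa$, let $G$ take the values required by framing, the value $1/2$ on the buffer, and the values of $\kappa$ elsewhere. Put
$$F=\mathbf 1_A(x)+\mathbf 1_A(x'),\qquad G_\tau=G+\tau\theta_0\Delta F,\qquad\tau_0=\frac1{2\max|\theta_0\Delta F|}.$$
The constant $\tau_0$ depends on neither $n$ nor $\kappa$. For $0\le\tau\le\tau_0$, the function $G_\tau$ takes values in $[0,1]$. Each of its roundings is framed and agrees with $\kappa$ on the ordinary points.

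For an ordinary $v$, let $i(v)\in\{p,p'\}$ be the irrelevant feature given by Lemma 3. It depends on neither $\tau$ nor the rounding. By (C1), $\partial_{i(v)}F(v)=1$, so (5) gives
$$\mathsf{Sv}(i(v);G_\tau,v)=\mathsf{Sv}(i(v);G,v)-\tau\bigl(1+O(1/n)\bigr).$$
For $\tau$ uniform in $[0,\tau_0]$, this has absolute value at most $\varepsilon\tau_0$ with probability at most $3\varepsilon$. Fix a $\tau$ for which this happens at no more than $3\varepsilon N$ ordinary points.

Fix a rounding $g$ of $G_\tau$ with $Rg\approx RG_\tau$. By (4), at all but $(4\varepsilon+1/n)N$ points some irrelevant feature of $g$ has $|\mathsf{Sv}|\ge\varepsilon\tau_0/2$.

By (1) and Parseval's identity,
$$\mathbb E_v\sum_j\mathsf{Sv}(j;g,v)^2=\sum_{S\ne\emptyset}\frac{\hat g(S)^2}{|S|}\le1.$$
So at all but $\varepsilon N$ points, at most $4/(\varepsilon^3\tau_0^2)$ features have $|\mathsf{Sv}|\ge\varepsilon\tau_0/2$. This bound is less than $m$ for large $n$. At such a point, if it is ordinary, Lemma 3 gives a relevant feature with $|\mathsf{Sv}|<\varepsilon\tau_0/2$. Hence I2 holds at all but $6\varepsilon N$ points. ∎

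### A.4 Proof of Proposition 3

**The construction.** Let
$$\rho(z)=\min\bigl(2,\max(0,1+t/4)\bigr).$$
Let $\theta_1(z)$ be $\rho(z)$ minus the average of $\rho$ over the $d$ neighbors of $z$ in $\mathbb B^d$. Then $\theta_1$ vanishes outside the buffer, $|\theta_1|\le1/4$, and $\mathbb E\theta_1=0$. Moreover $\theta_1^\sharp=\rho-\mathbb E\rho=\rho-1$.

Put $\psi_0=G_0^\sharp$ and $\psi=\lambda^\sharp/2$, and define the constants
$$L=2\max|\psi_0|+\max|\psi|+2,\qquad L'=L+\max|\psi|+2.$$
Let
$$F=(L'+1)\mathbf 1_A(x)-L'\mathbf 1_A(x'),\qquad G=G_0+\tfrac12\lambda\zeta+\mathbf 1_A(x)\,\theta_1+\tfrac1n\theta_0\Delta F.$$
The last two terms are supported on the buffer. So, for large $n$, the function $G$ takes values in $[0,1]$, has the values required by framing, and equals $1/2$ on the ordinary points.

Let $\kappa$ be uniformly random. Let $g$ agree with $\kappa$ on the ordinary points, and draw its other labels independently with means $G$. Then $g$ is a rounding of $G$, is framed, and is $\varepsilon$-close to $\kappa$.

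**Its Shapley values.** Since $\mathbb E\lambda=\mathbb E\theta_1=0$, Lemma 2 and (5) give
$$U_G=\psi_0+\zeta\psi+(L'+\rho)\mathbf 1_A(x)-L'\mathbf 1_A(x')-\mathbb EF+O(1/n).$$
With probability $1-o(1)$ we have $Rg\approx RG$. Let $v$ be ordinary and accurate, put $c=g(v)$, and let $h_j=\partial_jU_g(v)$.

At $v$ we have $\zeta=0$ and $g-G=c-\frac12$. At $v^p$ and $v^{p'}$ we have $\zeta=1$ and $\zeta=-1$, respectively, and $g=G$. By (C1) and (4),
$$h_p=L'+\psi+\rho-(c-\tfrac12)+o(1),\qquad h_{p'}=-L'-\psi-(c-\tfrac12)+o(1).$$
At every other neighbor both indicators of $A$ vanish, so $|h_j|\le L+o(1)$ for $j\ne p,p'$. Since $L'+\psi\ge L+2$, the features $p$ and $p'$ strictly outrank all others. Moreover,
$$|h_p|-|h_{p'}|=\rho+1-2c+o(1).$$
We compare this with Lemma 3.

| $\lambda$ | $\rho$ | $c$ | $\rho+1-2c$ | Ranked first | Irrelevant by Lemma 3 |
|---|---|---|---|---|---|
| $-1$ | $0$ | $0$ | $1$ | $p$ | $p$ |
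| $-1$ | $0$ | $1$ | $-1$ | $p'$ | $p'$ |
| $1$ | $2$ | $1$ | $1$ | $p$ | $p$ |
| $1$ | $2$ | $0$ | $3$ | $p$ | $p'$ |

The first three rows exhibit I5. Half of the ordinary points lie in each phase. With probability $1-o(1)$, a fraction $1/2+o(1)$ of those with $\lambda=1$ have label $1$. Thus, with probability $1-o(1)$,
$$\mathsf{fr}_{\mathrm{I5}}(g)\ge\tfrac34(1-\varepsilon)-o(1)\ge\tfrac34-\varepsilon.$$
In particular, such a $g$ exists for almost every $\kappa$. ∎

### A.5 Proof of Proposition 4

Call an edge $\{v,v^i\}$ *idle* if $i$ is irrelevant at one of its endpoints.

**Lemma 4.** Fix $\varepsilon\in(0,1/2)$. For all but a fraction $2^{o(N)}(3/4)^{\varepsilon N/25}$ of the classifiers, some set of at most $\varepsilon N$ points meets every idle edge.

*Proof.* Suppose there is no such set. The endpoints of a maximal matching of idle edges meet every idle edge, so there are $q=\lceil\varepsilon N/2\rceil$ disjoint idle edges. Record each as a triple $(v,i,c)$, where $i$ is irrelevant at $v$ and $c=\kappa(v)$.

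The *tests* of a triple are the $n-1$ disjoint pairs $(v^j,v^{\{i,j\}})$ with $j\ne i$. By (2), $\kappa$ *passes* each test, meaning that the pair is not labeled $(c,1-c)$. A point of a test is adjacent to an endpoint of the corresponding edge. The edges are disjoint, so each point lies in at most $n$ of the $q(n-1)$ tests.

Choose $r=\lfloor q/(5n)\rfloor$ triples one after another. At each stage, the tests of the chosen triples cover at most $2nr$ points. These points meet at most $2n^2r<q(n-1)/2$ tests. So we can choose a next triple for which at least half of the tests avoid the covered points. In the end, the chosen triples have at least $r(n-1)/2\ge\varepsilon N/25$ pairwise disjoint tests.

There are at most $\binom{2nN}r=2^{O(N\log n/n)}$ sets of $r$ triples. For a fixed set with that many disjoint tests, a random classifier passes all of them with probability at most $(3/4)^{\varepsilon N/25}$. ∎

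**Local quantities.** For any classifier $\kappa$ and any function $B$, put $W=\kappa+B$. Let $W^+(v)$ and $W^-(v)$ be the maximum and minimum of $W$ over the neighbors of $v$, and let
$$\mu(v)=\tfrac12\bigl(W^+(v)+W^-(v)\bigr)-B(v).$$
Given $B$, these quantities depend only on the labels of the neighbors of $v$.

Suppose that $B\approx R\kappa$ and that $v$ is accurate. Then $|U-W|\le\delta$ at $v$ and its neighbors. Therefore, at $v$,
$$\bigl|M^+-M^--2(\mu-\kappa)\bigr|\le4\delta,\qquad\Bigl|M-\tfrac12(W^+-W^-)-|\mu-\kappa|\Bigr|\le2\delta.\tag{6}$$

**Certificates.** We may assume $\gamma\le1/4$. Fix $0<\varepsilon\le\gamma/4$ with $3H(\varepsilon)\le\gamma^2/4$. By Lemma 4, it suffices to count the classifiers $\kappa$ with $\mathsf{fr}_{\mathrm{I5}}(\kappa)\ge3/4+\gamma$ for which a set $D$ of at most $\varepsilon N$ points meets every idle edge.

Give the points of $D$ distinct integer ranks, in order of increasing potential. Let $b^+(v)$ and $b^-(v)$ be the labels of the highest-ranked and lowest-ranked neighbors of $v$ in $D$, or $0$ if $v$ has no such neighbor. The *certificate* of $\kappa$ is $(B,b^+,b^-)$, where $B\approx R\kappa$ is a sketch.

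We have $b^+(v)=1$ exactly when
$$\sum_{u\in D,\ u\text{ a neighbor of }v}(2\kappa(u)-1)\,2^{\operatorname{rank}(u)}>0.$$
So, for a fixed $D$, the function $b^+$ is a halfspace labeling of $N$ fixed vectors in $\mathbb R^D$. The same holds for $b^-$, with the ranks reversed. Each of $D$, $b^+$ and $b^-$ thus has at most $2^{H(\varepsilon)N}$ possibilities. In total there are at most $2^{(3H(\varepsilon)+o(1))N}$ certificates.

**Guessing labels.** Given any certificate and any classifier, call $v$ *open* if both of the following hold.

- **(O1)** Some neighbor $u$ with label $0$ has $W(u)\ge W^+(v)-2\delta$.
- **(O2)** Some neighbor $u$ with label $1$ has $W(u)\le W^-(v)+2\delta$.

At a point that is not open, guess the label as follows.

- If $b^+=b^-$, guess their common value.
- If $(b^+,b^-)=(1,0)$, guess $1$ when $\mu>1/2$, and $0$ otherwise.
- If $(b^+,b^-)=(0,1)$, guess $0$ when (O1) holds, and $1$ otherwise.

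Let $\mathcal O$ be the set of open points. Let $X$ be the number of correct guesses minus $(N-|\mathcal O|)/2$.

**The certificate of $\kappa$ guesses well.** Use the certificate of $\kappa$ itself. Let $v\notin D$ be an accurate point that exhibits I5 and is not open, and let $i$ be its top feature. The edge $\{v,v^i\}$ is idle, so $v^i\in D$. Hence $\kappa(v)=b^+(v)$ if $v$ is upward, and $\kappa(v)=b^-(v)$ if $v$ is downward. The guess at $v$ is then correct in each case.

- If $b^+=b^-$, this is immediate.
- Let $(b^+,b^-)=(1,0)$. If $\kappa(v)=1$, then $v$ is upward, and (6) gives $\mu>1-2\delta$. If $\kappa(v)=0$, then $v$ is downward, and (6) gives $\mu<2\delta$.
- Let $(b^+,b^-)=(0,1)$. If $\kappa(v)=0$, then $v$ is upward, and $v^i$ witnesses (O1). If $\kappa(v)=1$, then $v$ is downward, and $v^i$ witnesses (O2). Since $v$ is not open, (O1) then fails.

An accurate open point is $4\delta$-inverted. So Proposition 1 gives $|\mathcal O|\le(1/2+o(1))N$. It follows that
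$$\left(\tfrac34+\gamma\right)N\le|D|+\frac Nn+|\mathcal O|+\frac{N-|\mathcal O|}2+X\le\left(\tfrac34+\varepsilon+o(1)\right)N+X.$$
Hence $X\ge\gamma N/2$.

**A fixed certificate rarely guesses well.** Now fix a certificate and let the classifier be uniformly random. Split $X$ into the contributions of the even points and the odd points.

The labels of the odd points determine which even points are open, and also all the guesses at even points. Conditionally on those labels, the even contribution is a sum of at most $N/2$ independent variables, each uniform on $\{-\frac12,\frac12\}$. It reaches $\gamma N/4$ with probability at most $e^{-\gamma^2N/4}$. The same holds for the odd contribution.

By a union bound over the certificates, the classifiers being counted form a fraction at most
$$2^{(3H(\varepsilon)+o(1))N}\cdot2e^{-\gamma^2N/4}\le2^{o(N)}(2/e)^{\gamma^2N/4}.$$
Together with Lemma 4, this proves the proposition. ∎

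### A.6 Proof of Proposition 5

**Lower bound.** Use the fast groups of Section A.2 with a single slow feature $x_1$. Let $\beta$ be the density of the buffer and $\beta'$ the density of the region $|t|\le6$. Define
$$G=G_0+(x_1-\tfrac12)\,\mathbf 1[|t|\le4].$$
On the cube of the $n-1$ fast features, let $f$ be a rounding of $G'=\frac12\mathbf 1[|t|\ge7]$. Put $g=G+f-G'$. Thus $g=f$ on the phases, $g=x_1$ on the buffer, and $g=G_0$ in between.

Feature $1$ is irrelevant at every point $v$ of a phase. Indeed, a CXp $Y$ containing it would have $g(v^Y)\ne g(v^{Y\setminus\{1\}})$, so $v^Y$ would lie in the buffer. Flipping the fast features of $Y$ one at a time would then meet both labels, contradicting minimality.

By Lemma 2,
$$|\mathsf{Sv}(1;G,v)|=\beta/2+O(1/n),\qquad\mathsf{Sv}(j;G,v)=O(1/n)\quad(j\ne1).$$
By (1), an unused feature has Shapley value zero and does not affect the other values. So we may apply (4) to $f$ and $G'$ in dimension $n-1$. With probability $1-o(1)$, all Shapley values of $f-G'$ are then $O(1/n)$ outside a set of $o(N)$ points.

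Hence $(1-o(1))2^{(1-\beta')N/2}$ distinct classifiers have $\mathsf{fr}_{\mathrm{I5}}\ge1-\beta'-o(1)$. Since $\beta'\to0$ as $d\to\infty$, the lower bound follows.

**Upper bound.** Let $\mathsf{fr}_{\mathrm{I5}}(\kappa)\ge1-\eta$.

*Step 1: $PM$ is close to $M$.* Put $s=PM-M$ and $\tilde M=\max_i|Ph_i|$, so that $\tilde M\le PM$. By (3), $M\le\tilde M+1$ everywhere. At an I5 point, the top feature has $\partial_i\kappa=0$, so $M\le\tilde M$ there.

Thus $s\ge-1$ everywhere, and $s\ge0$ at I5 points. Since $\sum_vs(v)=0$, we obtain
$$\sum_v|s(v)|\le2\eta N,\qquad0\le\tilde M-M\le s\ \text{ at I5 points}.\tag{7}$$

*Step 2: separating two sets of instances.* Define
$$S_0=\{\text{I5 points with }\kappa=0\text{ and }M^+\ge M^-+\tfrac13\},$$
$$S_1=\{\text{I5 points with }\kappa=1\text{ and }M^-\ge M^++\tfrac13\},$$
and let $q=P^2\mathbf 1_{S_1}$.

Let $v\in S_0$ have top feature $i$. Then $Ph_i(v)=h_i(v)=M(v)$. By (2), $\partial_i\kappa\le0$ at every neighbor of $v$. Applying $P$ to (3) gives
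$$P^2h_i(v)=Ph_i(v)-P\partial_i\kappa(v)\ge M(v).$$
On the other hand, $h_i\le M^+\le M-\frac13\mathbf 1_{S_1}$ everywhere. Therefore
$$q(v)\le3(P^2M-M)(v)=3(Ps+s)(v).$$
By (7), $\sum_{v\in S_0}q(v)\le12\eta N$. So at most $12\sqrt\eta\,N$ points of $S_0$ have $q\ge\sqrt\eta$.

Next, let $S'=\{v\in S_1\mid q(v)\le3\sqrt\eta\}$. By the Cauchy–Schwarz inequality,
$$\frac{|S'|^2}N\le\sum_v(P\mathbf 1_{S'})(v)^2=\sum_{v\in S'}P^2\mathbf 1_{S'}(v)\le3\sqrt\eta\,|S'|.$$
So $|S'|\le3\sqrt\eta\,N$.

*Step 3: decoding.* Take sketches $B\approx R\kappa$ and $B'\approx q$ from Lemma 1. Guess the label of $v$ from these sketches and the labels of its neighbors, as follows.

- If $|\mu(v)-\frac12|<\frac14$, guess $1$ exactly when $B'(v)>2\sqrt\eta$.
- Otherwise, guess the $c\in\mathbb B$ for which $\frac12(W^+(v)-W^-(v))+|\mu(v)-c|$ is closer to $\max_i|\partial_iB(v)|$, taking $c=0$ in case of a tie.

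Let $v$ be an I5 point that is accurate for both sketches.

In the first case, (6) shows that $v\in S_{\kappa(v)}$. Since $\delta<\sqrt\eta$ for large $n$, Step 2 shows that the guess is wrong at no more than $15\sqrt\eta\,N$ such points.

In the second case, the two candidate numbers differ by at least $1/2$. By (3), $Ph_i=\partial_iR\kappa$, so $\max_i|\partial_iB(v)|$ is within $2\delta$ of $\tilde M(v)$. By (6) and (7), the candidate with $c=\kappa(v)$ is within $s(v)+4\delta$ of $\max_i|\partial_iB(v)|$. So the guess is correct whenever $s(v)\le1/5$. By (7), this condition fails at no more than $10\eta N$ points.

Altogether, including the points without I5 and the inaccurate points, the number of wrong guesses is at most
$$\bigl(\eta+15\sqrt\eta+10\eta+o(1)\bigr)N\le27\sqrt\eta\,N.$$
The classifier is determined by the two sketches, the $N/2$ labels of the odd points, and the set of even points where the guess is wrong. This leaves at most $2^{(1/2+H(27\sqrt\eta)+o(1))N}$ possibilities. ∎
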